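# A Hidden Initialization Is Worth a Factor $\sqrt e$: Sharp Dimension-Free Privacy Bounds for Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private gradient descent (DP-GD) started from a random point outputs a mixture indexed by that point. The existing $f$-DP analysis of this mixture gives the starting point to the adversary, and gains nothing when clipping is always active. We ask what is gained by keeping the starting point secret, in the worst case over smooth losses and dimensions. For one iteration, no initialization law improves the trade-off function by more than multiplying the noise by $\sqrt e$ would. Wide Gaussian initialization attains this factor in Rényi DP, in the limit of high privacy and small step size. In that limit we determine the factor for every Gaussian scale and every number of iterations. The best factor decreases from $1.649$ to $1.108$ as the number of iterations grows. The initialization counts fully as added noise exactly when its scale is at most that of a single step's noise. For one iteration, some gain persists at every privacy level and every step size below the inverse smoothness. Our main tool is a dimension-free comparison between conditioning on a nonlinear iterate and conditioning on a random walk.

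## 1 Introduction

Differential privacy (DP, [8]) limits how well the output of an algorithm can distinguish two neighboring datasets. Distinguishability can be measured by Rényi divergences [15] or, as in $f$-DP [7], by the errors of hypothesis tests. For gradient methods, the usual guarantee comes from clipping each gradient and adding Gaussian noise [1].

Training also starts from a random point, which is typically discarded. Audits suggest that this randomness makes attacks harder [12]. Wang, Su, Ye, Shokri and Su [18] studied it for one iteration of DP-GD through their joint concavity of trade-off functions. Let $c$ be the sensitivity of a step, $\sigma$ the noise scale and $\tau$ the scale of a Gaussian initialization. Two simple calculations give very different answers.

- Joint concavity releases the mixture index, which here is the initialization. The gain in [18, Theorem 5.1] therefore comes from starting points where the gradient is below the clipping threshold. In the worst case the Gaussian privacy parameter remains $c/\sigma$. The Kullback–Leibler analysis of [20] also conditions on the starting point.
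- For linear losses, a secret initialization is simply more noise. The parameter becomes $c/\sqrt{\sigma^2+\tau^2}$, which tends to zero as $\tau$ grows. In general, however, the protected record's gradient is evaluated at the secret point and can react to it.

This paper determines where the worst case lies between these answers.

**Our contributions.** First, we prove a limit that holds for every initialization law and every privacy level. For one iteration, no dimension-free guarantee is better than $c/(\sqrt e\,\sigma)$-GDP. For $N$ iterations, the limit is $\kappa_N^*c/\sigma$, where
$$\kappa_N^*=\max_{\xi>0}\ \xi\sum_{j=1}^N e^{-j\xi^2/2}. \tag{1}$$

Second, we prove Rényi guarantees that match this limit as the per-step privacy loss and the step size tend to zero. They hold uniformly over dimensions and smooth, possibly nonconvex, losses. We find the sharp constant for each $\tau$ and a threshold at $\tau=\sigma$ that does not depend on $N$. For one iteration we also obtain a strict $f$-DP improvement without taking any limit. To our knowledge, these are the first dimension-free worst-case gains from initialization for this class of losses.

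The closest earlier ideas come from watermarking. One step with zero gradients on the remaining data is a detection version of Costa's dirty-paper problem [6]. Furon [11] studied the first-order (Pitman) efficacy in that problem and derived Hermite and sinusoidal schemes. Our lower bounds adapt these schemes, and we claim no novelty for their one-step efficacy formulas. The new results are the divergence bounds that are uniform over perturbations, the treatment of nonlinear gradients on the remaining data, and the multi-step and minimax theorems.

## 2 Preliminaries on differential privacy

The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. A mechanism is $f$-DP if this function is at least $f$ on all neighboring datasets. It is $\mu$-GDP if one can take $f=G_\mu$, where $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. For $\lambda>1$, the Rényi divergence is $R_\lambda(P\|Q)=\frac1{\lambda-1}\log\int p^\lambda q^{1-\lambda}$.

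We measure lengths in units of $\sigma$. Thus the noise is standard, the sensitivity is $\mu=c/\sigma$, and $\tau>0$ now denotes the ratio of the two scales. On neighboring datasets $\mathcal D_0,\mathcal D_1$, DP-GD computes
$$\theta_t=\theta_{t-1}-g_i(\theta_{t-1})+Z_t,\qquad Z_t\sim\mathcal N(0,I_d),\quad t=1,\dots,N, \tag{2}$$
and releases only $\theta_N$. Its law on $\mathcal D_i$ is $P_i$. Given $\mu,\gamma>0$, we call $(g_0,g_1)$ *admissible* if
$$g_0\text{ and }g_1\text{ are }\gamma\text{-Lipschitz},\qquad \sup_\theta|g_0(\theta)-g_1(\theta)|\le\mu .$$
Let $\operatorname{clip}_\mu$ denote projection onto the ball of radius $\mu$. Projections are $1$-Lipschitz, so averaged clipped gradients of $\beta$-smooth losses with step size $\eta$ have $\gamma=\eta\beta$.

Let $\pi=(\pi_d)_{d\ge1}$ be a sequence of data-independent laws for $\theta_0$. The best dimension-free Rényi guarantee is
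$$\epsilon_\lambda(\pi)=\sup_d\ \sup_{(g_0,g_1)\text{ admissible}}R_\lambda(P_1\|P_0).$$
We write $\epsilon_\lambda(\tau)$ when $\pi_d=\mathcal N(0,\tau^2I_d)$. Admissibility is symmetric, so both directions are covered. If $\theta_0$ is public, the worst case is exactly $\sqrt N\mu$-GDP, with Rényi bound $\lambda N\mu^2/2$. Composition gives this guarantee, and constant gradients attain it.

Throughout, $\|\cdot\|$ is the $L^2$ norm, with the Euclidean or Hilbert–Schmidt norm inside the expectation. The letter $C$ denotes absolute constants, which we do not optimize.

## 3 Contraction of the score

Let $Z_0,\dots,Z_N$ be independent standard Gaussian vectors and let $\theta_0=\tau Z_0$. For bounded vectors $v_t$ depending only on $Z_0,\dots,Z_{t-1}$, put
$$M=\sum_{t=1}^N\langle v_t,Z_t\rangle,\qquad V=\sum_{t=1}^N|v_t|^2 .$$
If we run (2) on $\mathcal D_0$ and take $v_t=(g_0-g_1)(\theta_{t-1})$, then
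$$\frac{dP_1}{dP_0}(\theta_N)=\mathbb E\big[e^{M-V/2}\mid\theta_N\big]. \tag{3}$$
The first lemma reduces the divergence to the part of the score $M$ that is visible in the output. The extra variable $J$ is needed only for Theorem 5.3.

**Lemma 3.1.** *Let $\lambda>1$ and $a\in\{\lambda,1-\lambda\}$. Suppose that $V\le\nu^2$ with $\lambda\nu\le1$. Let $J$ satisfy $\mathbb EJ=0$ and $|J|\le|a-1|\nu\sqrt V$. For any random vector $Y$, the variable $r=\mathbb E[e^{M-V/2+J}\mid Y]$ satisfies*
$$\frac1{\lambda-1}\log\mathbb E r^a\le\frac\lambda2\Big(\|\mathbb E[M\mid Y]\|^2+C\lambda\nu\,\mathbb EV\Big).$$

When $g_0=0$, the output is $W=\tau Z_0+Z_1+\dots+Z_N$. Put $s_t=\tau^2+t$ and $s=s_N$, and define
$$b_{t,k}=\frac{k\,s_t^{k-1}}{s^k},\qquad \kappa_N(\tau)=\sup_{\mathbf w}\sum_{t=0}^{N-1}\Big(\sum_{k\ge1}w_kb_{t,k}\Big)^{1/2}. \tag{4}$$
The supremum is over probability vectors $\mathbf w=(w_k)_{k\ge1}$. Here $w_k$ is the share of a test statistic's variance at Hermite degree $k$.

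**Lemma 3.2.** *If $|v_t|\le\mu$ for all $t$, then $\|\mathbb E[M\mid W]\|\le\kappa_N(\tau)\mu$. If instead $\mathbb Ev_t=0$ for all $t$, then*
$$\|\mathbb E[M\mid W]\|^2\le\mathbb EV\cdot\sup_{k\ge2}\sum_{t=0}^{N-1}b_{t,k}.$$

For nonzero $g_0$, the laws of $\theta_N$ and $W$ can be nearly singular in high dimension, however small $\gamma$ is. They nevertheless admit the following comparison.

**Lemma 3.3 (Stability).** *Let $\theta_N$ be given by (2) with a $\gamma$-Lipschitz $g_0$. If $S\in L^2$ is a function of $Z_0,\dots,Z_N$ that is affine in $Z_N$, then*
$$\|\mathbb E[S\mid\theta_N]\|\le\|\mathbb E[S\mid W]\|+5N^{3/2}\gamma\,\|S\| .$$

The proof writes $S-\mathbb E[S\mid W]$ as the Gaussian divergence of a field that moves noise between steps while preserving $W$. Such a move changes $\theta_N$ only through the Jacobians of $g_0$. Each Jacobian is independent of the next noise vector, so integration by parts in that vector requires no further derivative of $g_0$.

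## 4 Privacy analysis of one-iteration DP-GD with hidden initialization

### 4.1 Theoretical privacy guarantee

For $N=1$, formula (4) gives $\kappa_1(\tau)^2=\max_kb_{0,k}$. Since $b_{0,k+1}\ge b_{0,k}$ exactly when $k\le\tau^2$,
$$\kappa_1(\tau)^2=\frac{k\,\tau^{2(k-1)}}{(1+\tau^2)^k},\qquad k=\lceil\tau^2\rceil .$$
This equals $1/(1+\tau^2)$ for $\tau\le1$ and tends to $1/e$ as $\tau\to\infty$.

**Theorem 4.1.** *For $N=1$,*
$$\kappa_1(\tau)^2\le\frac{\epsilon_\lambda(\tau)}{\lambda\mu^2/2}\le\big(\kappa_1(\tau)+5\gamma\big)^2+C\lambda\mu .$$
*The lower bound holds for all $\lambda>1$ and $\mu>0$. The upper bound holds when $\lambda\mu\le1$.*

The next result does not require a small step size. For $\gamma<1$, put $p=(1-\gamma)\tau$ and $q=(1+\gamma)\tau$, and define $\bar\kappa\in(0,1)$ by
$$\bar\kappa^{-2}=\begin{cases}1+p^2,& pq\le1/\sqrt2,\\[2pt] 1+\sqrt2\,p/q-1/(2q^2),& pq>1/\sqrt2 .\end{cases}$$

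**Theorem 4.2.** *Let $N=1$, $\gamma<1$ and $\theta_0\sim\mathcal N(0,\tau^2I_d)$.*

*(a) If $\lambda\mu\le1$, then $\epsilon_\lambda(\tau)\le\frac{\lambda\mu^2}2(\bar\kappa^2+C\lambda\mu)$. If $pq\le1/\sqrt2$, then $\epsilon_\lambda(\tau)\ge\frac{\lambda\mu^2}2\bar\kappa^2$.*

*(b) For every $\mu>0$,*
$$\epsilon_2(\tau)\le\log\Big(1+\big(\bar\kappa\mu+\sqrt{e^{\mu^2}-1-\mu^2}\,\big)^2\Big).$$

*(c) For every $\mu>0$, there is a positive continuous function $\Delta$ on $(0,1)$, depending only on $\mu,\tau,\gamma$, such that $T(P_0,P_1)\ge G_\mu+\Delta$ for all admissible pairs in all dimensions.*

**Remark.** The condition $\gamma<1$ is necessary, because $g_0(\theta)=\theta$ erases the initialization. Without regularity assumptions on the loss, hiding intermediate iterates can likewise give no gain [3, 5].

**Remark.** Small $\lambda\mu$ is the regime of long compositions. Suppose that each of $m$ rounds adds a fresh hidden $\mathcal N(0,\tau^2I_d)$ vector to the last released point, takes one step of (2), and releases the result. Admissibility is translation invariant, so Rényi composition [15] gives the bound $m\epsilon_\lambda(\tau)$. For $\mu=\mu_0/\sqrt m$, this is at most $\lambda\bar\kappa^2\mu_0^2/2+o(1)$ at every fixed order.

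### 4.2 Numerical results and comparisons

Table 1 expresses each bound as the factor by which the noise would have to grow to give the same Rényi guarantee as $\mu\to0$.

**Table 1: Equivalent noise factors for one iteration.**

| $\tau$ | 0.5 | 1 | 2 | 3 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Worst case of [18, Theorem 5.1] | 1 | 1 | 1 | 1 | 1 | 1 |
| Guaranteed at $\gamma=0.1$: $1/\bar\kappa$ | 1.10 | 1.32 | 1.43 | 1.45 | 1.47 | 1.47 |
| Sharp as $\gamma\to0$: $1/\kappa_1(\tau)$ | 1.12 | 1.41 | 1.56 | 1.61 | 1.64 | 1.65 |
| Linear losses only: $\sqrt{1+\tau^2}$ | 1.12 | 1.41 | 2.24 | 3.16 | 10.05 | $\infty$ |

For a comparison without limits, take $\mu=0.2$, $\gamma=0.1$ and $\tau=10$. Releasing the initialization gives $R_2\le0.04$, while Theorem 4.2(b) gives $R_2\le0.027$.

## 5 Privacy analysis of multi-iteration DP-GD

Extending the analysis of random initialization to several iterations was left open in [18]. Lemmas 3.1–3.3 apply to any $N$ and give the following extension of Theorem 4.1.

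**Theorem 5.1.** *For every $N\ge1$,*
$$\kappa_N(\tau)^2\le\frac{\epsilon_\lambda(\tau)}{\lambda\mu^2/2}\le\big(\kappa_N(\tau)+5N^2\gamma\big)^2+CN^{3/2}\lambda\mu .$$
*The upper bound holds when $\lambda\sqrt N\mu\le1$. The lower bound holds for all $\lambda>1$ and $\mu>0$, even if we require $g_0=0$.*

Treating the initialization as added noise would give the constant $N/\sqrt{N+\tau^2}$. The next proposition says when this is correct and relates (4) to (1).

**Proposition 5.2.**

*(a) We have $\kappa_N(\tau)\ge N/\sqrt{N+\tau^2}$, with equality if and only if $\tau\le1$.*

*(b) We have $\kappa_N^*\le\kappa_N(\tau)\le\sqrt{1+N/\tau^2}\,\kappa_N^*$.*

*(c) The ratio $\kappa_N^*/\sqrt N$ increases from $e^{-1/2}$ to $\max_{u>0}\sqrt{2/u}\,(1-e^{-u})\approx0.9025$.*

Below the threshold, and when the remaining data have zero gradient, the error term disappears altogether.

**Theorem 5.3.** *For $N\ge1$ and $\tau<1$, there is $u_0=u_0(N,\tau)>0$ with the following property. In any dimension, let $g_0=0$ and let $g_1$ be continuous with $|g_1|\le\mu$. If $\lambda\mu\le u_0$, then*
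$$\max\{R_\lambda(P_1\|P_0),\,R_\lambda(P_0\|P_1)\}\le\frac{\lambda N^2\mu^2}{2(N+\tau^2)} .$$
*A constant $g_1$ of norm $\mu$ attains equality. If $\tau>1$, then for every $\lambda>1$ and $\mu>0$ the inequality fails for some $d$ and $g_1$.*

In this range, a record gains nothing by reading the hidden iterates.

## 6 Optimality among all initializations

One might hope to do better with heavy tails or dependent coordinates. The following theorem rules this out.

**Theorem 6.1.** *Fix $N\ge1$, $\mu,\gamma>0$ and any sequence $\pi$ of initialization laws. If a trade-off function $f$ satisfies $T(P_0,P_1)\ge f$ for all admissible pairs in all dimensions, then*
$$f\le G_{\kappa_N^*\mu}.$$
*Moreover, $\epsilon_\lambda(\pi)\ge\lambda(\kappa_N^*\mu)^2/2$ for every $\lambda>1$.*

The proof takes $g_0=0$ and adds one record whose loss is a sum of sinusoids. The Hessian of this loss has norm $O(d^{-1/2})$, so no fixed per-record smoothness bound excludes it. Random phases remove all dependence on $\pi$, as dithering does in dirty-paper coding [9].

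Combining Theorem 6.1 with Theorem 5.1 and Proposition 5.2(b), and letting $\tau\to\infty$, answers our question.

**Corollary 6.2.** *If $\lambda\sqrt N\mu\le1$, then*
$$(\kappa_N^*)^2\le\inf_\pi\frac{\epsilon_\lambda(\pi)}{\lambda\mu^2/2}\le(\kappa_N^*+5N^2\gamma)^2+CN^{3/2}\lambda\mu .$$
*For $N=1$, the middle quantity tends to $1/e$ as $\mu,\gamma\to0$.*

**Table 2: The best noise factor obtainable from a hidden initialization.**

| $N$ | 1 | 2 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| $\sqrt N/\kappa_N^*$ | 1.649 | 1.407 | 1.175 | 1.115 | 1.108 |

Some dependence on the order in our upper bounds is unavoidable.

**Proposition 6.3.** *Let $N=1$ and $\tau,\mu,\gamma>0$. If $\epsilon_\lambda(\tau)\le\lambda\mu'^2/2$ for all $\lambda>1$, where $\mu'>0$, then $\mu'\ge\mu$. In particular, the best dimension-free GDP parameter remains $\mu$.*

The construction adapts the opportunistic signaling of Liu and Viswanath [14]. Full-batch analyses of amplification by iteration give GDP bounds or Rényi bounds linear in the order [2, 4, 19]. By Proposition 6.3, no bound of those forms can express the gain in Theorem 4.2.

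## 7 Discussion

In the worst case over dimensions, hiding the initialization improves privacy by a bounded factor. For one iteration, most of that factor is already obtained when the initialization has two or three times the scale of the noise.

The limit in Theorem 6.1 holds at every privacy level. The matching guarantees require $\lambda\mu\to0$ and $\gamma\to0$ with $N$ fixed. Theorem 4.2(a) removes the second requirement for one iteration and small $\tau$, and Theorem 5.3 removes the first when $\tau<1$ and $g_0=0$. We have not determined the worst-case trade-off function at fixed $\mu$, or the sharp constant for wide initialization at fixed $\gamma$. Subsampling is also left open.

## A Standard facts

Let $X$ be a standard Gaussian vector. Facts A.1–A.3 can be found in [13, 16].

**Fact A.1.** Every $h\in L^2(X)$ is an orthogonal sum of Hermite components $h_k$ of degree $k$. The entries of $\nabla h_k$ have Hermite degree $k-1$. For Sobolev $G$, we have $\mathbb E\langle\nabla G,\nabla h_k\rangle=k\,\mathbb E[Gh_k]$. If $X'$ is standard and jointly Gaussian with $X$, with cross-covariance $\rho I$, then $\mathbb E[h_k(X)\mid X']=\rho^kh_k(X')$.

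**Fact A.2.** The Hermite space of degree $k$ is isometric to the space of symmetric $k$-tensors. Suppose that a linear map $D$ multiplies a subspace by $z$ and fixes its orthogonal complement. Then $D^{\otimes k}$ multiplies by $z^j$ the component of degree $j$ in the variables of that subspace.

**Fact A.3.** For a Sobolev function $G$ and a Sobolev vector field $A$,
$$|\mathbb E\langle\nabla G,A\rangle|^2\le\operatorname{Var}(G)\,\big(\|A\|^2+\|\nabla A\|^2\big).$$

**Fact A.4** ([10])**.** The divergence $R_\lambda$ does not increase under post-processing and is jointly lower semicontinuous under weak convergence. The quantity $e^{(\lambda-1)R_\lambda}$ is jointly convex.

**Fact A.5** ([17])**.** A nonzero function $\sum_ip_i(x)e^{c_ix}$, with real polynomials $p_i$ and distinct real $c_i$, has at most $\sum_i(\deg p_i+1)-1$ real zeros, counted with multiplicity.

## B Technical details of Section 3

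### B.1 Proof of Lemma 3.1

Put $R=|M|+\sqrt V$. We first show that
$$\mathbb E\big[R^je^{8R/\nu}\big]\le C\nu^{j-2}\,\mathbb EV,\qquad j=2,3,4. \tag{5}$$
For every real $b$, successive conditioning gives $\mathbb E[\cosh(bM)e^{-b^2V/2}]=1$. Hence
$$\mathbb E[\cosh(bM)-1]\le e^{b^2\nu^2/2}\,\mathbb E[1-e^{-b^2V/2}]\le \tfrac12b^2e^{b^2\nu^2/2}\,\mathbb EV .$$
Considering $|M|\le\nu$ and $|M|>\nu$ separately gives
$$R^je^{8R/\nu}\le C\nu^{j-2}\big\{V+\nu^2(\cosh(20M/\nu)-1)\big\}.$$
Taking $b=20/\nu$ proves (5).

Let $U=M-V/2+J$ and $L=e^U$. The assumptions imply
$$|J|\le1,\qquad |U-M|\le2\lambda\nu\sqrt V,\qquad |U|\le2R .$$
Define a convex function $\Xi$ on $(0,\infty)$ by $\Xi(1)=\Xi'(1)=0$ and $\Xi''(x)=|x^{a-2}-1|$. Since $a(a-1)=\lambda(\lambda-1)$, comparison of second derivatives gives
$$r^a\le1+a(r-1)+\lambda(\lambda-1)\big\{\tfrac12(r-1)^2+\Xi(r)\big\}. \tag{6}$$
We bound the expectation of each term.

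*The linear term.* Put $L_0=e^{M-V/2}$. Since $\mathbb EL_0=1$ and $\mathbb EJ=0$,
$$|\mathbb Er-1|=\big|\mathbb E[(L_0-1)J+L_0(e^J-1-J)]\big|\le2|a-1|\nu\,\mathbb E[R^2e^R].$$
By (5), $|a|\,|\mathbb Er-1|\le C\lambda(\lambda-1)\nu\,\mathbb EV$.

*The quadratic term.* We have $|L-1-M|\le U^2e^{|U|}+2\lambda\nu\sqrt V$. Thus (5) gives $\|L-1-M\|\le C\lambda\nu\sqrt{\mathbb EV}$. Since $\|M\|^2=\mathbb EV$,
$$\|r-1\|^2\le\|\mathbb E[M\mid Y]\|^2+C\lambda\nu\,\mathbb EV .$$

*The remainder.* As $|a-2|\le2\lambda$,
$$\Xi(L)\le\tfrac12(L-1)^2|L^{a-2}-1|\le\lambda|U|^3e^{4\lambda|U|}\le8\lambda R^3e^{8R/\nu}.$$
Jensen's inequality and (5) give $\mathbb E\Xi(r)\le\mathbb E\Xi(L)\le C\lambda\nu\,\mathbb EV$.

Insert these bounds in (6) and use $\log(1+x)\le x$. ∎

### B.2 Proof of Lemma 3.2

Let $h$ be a polynomial such that $h(W)$ has mean zero and variance one. Let $w_k$ be the squared norm of its degree-$k$ component in $W/\sqrt s$. Fact A.1, with $\rho^2=s_t/s$, gives
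$$\big\|\mathbb E[\nabla h(W)\mid Z_0,\dots,Z_t]\big\|^2=\sum_kw_kb_{t,k}. \tag{7}$$
Integration by parts in each $Z_t$ yields
$$\mathbb E[h(W)M]=\sum_{t=1}^N\mathbb E\big\langle v_t,\ \mathbb E[\nabla h(W)\mid Z_0,\dots,Z_{t-1}]\big\rangle .$$
Apply Cauchy–Schwarz to each term and take the supremum over $h$. This gives the first claim.

If the $v_t$ are centered, the component $k=1$ has constant gradient and contributes nothing. Cauchy–Schwarz over both $t$ and the probability space then gives the second claim. ∎

### B.3 Proof of Lemma 3.3

It suffices to show that, for $G=h(\theta_N)$ with $h\in C_c^\infty$,
$$\big|\mathbb E[G(S-\mathbb E[S\mid W])]\big|\le5N^{3/2}\gamma\,\|G\|\,\|S\|. \tag{8}$$
By density, we may assume that $S$ is a polynomial that is affine in $Z_N$. We may also assume that $g_0$ is smooth, since its mollifications are $\gamma$-Lipschitz and converge uniformly.

**Step 1: a field that preserves $W$.** Let $\mathbf e=(\tau,1,\dots,1)/\sqrt s$, and let $\Pi$ be the orthogonal projection of $\mathbb R^{N+1}\otimes\mathbb R^d$ onto $\mathbf e\otimes\mathbb R^d$. The coordinate along this subspace is $W/\sqrt s$. Write $\nabla^\parallel=\Pi\nabla$ and $\nabla^\perp=(I-\Pi)\nabla$.

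Expand $S=\sum S_{i,j}$, where $S_{i,j}$ has Hermite degree $i$ along the subspace and degree $j$ along its complement. Define
$$B=(B_0,\dots,B_N)=\nabla^\perp\sum_{i\ge0,\ j\ge1}\frac{S_{i,j}}j .$$
Then $\tau B_0+B_1+\dots+B_N=0$. By Fact A.1, the expectation in (8) equals $\mathbb E\langle\nabla G,B\rangle$. The same fact gives, with sums over $j\ge1$,
$$\|B\|^2=\sum\frac{\|S_{i,j}\|^2}j,\qquad \|\nabla^\perp B\|^2=\sum\frac{j-1}j\|S_{i,j}\|^2,\qquad \|\nabla^\parallel B\|^2=\sum\frac ij\|S_{i,j}\|^2. \tag{9}$$

**Step 2: the derivative along $W$.** We claim that
$$\|\nabla^\parallel B\|^2\le8s\|S\|^2. \tag{10}$$
Let $S^{(k)}$ be the component of $S$ of total degree $k\ge1$, viewed as a tensor. Let $D$ multiply the $Z_N$ block by $2^{-1/2}$ and fix the other blocks. Since $S^{(k)}$ has degree at most one in $Z_N$, Fact A.2 gives
$$S^{(k)}=D^{\otimes k}S'\quad\text{with}\quad\|S'\|^2\le2\|S^{(k)}\|^2 .$$

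For $z\in[0,1]$, put $R_z=\Pi+\sqrt z(I-\Pi)$. Since $|R_zDx|^2=z|Dx|^2+(1-z)|\Pi Dx|^2$ and $\|\Pi D\|_{\rm op}^2=1-1/(2s)$,
$$\|R_zD\|_{\rm op}^2\le1-\frac{1-z}{2s}.$$
Consequently,
$$\sum_jz^j\|S_{k-j,j}\|^2=\|(R_zD)^{\otimes k}S'\|^2\le2e^{-k(1-z)/(2s)}\|S^{(k)}\|^2 .$$
Integration over $z\in[0,1]$ gives
$$\sum_j\frac{\|S_{k-j,j}\|^2}{j+1}\le\frac{4s}k\|S^{(k)}\|^2 .$$
For $j\ge1$ we have $(k-j)/j\le2k/(j+1)$. Summing over $k$ proves (10).

Let $\nabla_t$ be the gradient in $Z_t$. For $t\ge1$, the $t$-th entry of $\mathbf e$ is $s^{-1/2}$. Thus (9) and (10) imply
$$\|B\|^2+\|\nabla_tB\|^2\le\|B\|^2+2\|\nabla^\perp B\|^2+\frac2s\|\nabla^\parallel B\|^2\le18\|S\|^2. \tag{11}$$

**Step 3: summation and integration by parts.** Put $\partial_0=\nabla_0/\tau$ and $\partial_t=\nabla_t$ for $t\ge1$. Let $H_t$ be the Jacobian of $g_0$ at $\theta_{t-1}$. The chain rule gives $\partial_{t-1}G=(I-H_t^\top)\partial_tG$.

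Set $A_t=B_t+\dots+B_N$, so that $\tau B_0=-A_1$. Then
$$\langle\nabla G,B\rangle=\sum_{t=1}^N\langle\partial_tG-\partial_{t-1}G,\ A_t\rangle=\sum_{t=1}^N\langle\nabla_tG,\ H_tA_t\rangle .$$
The matrix $H_t$ has operator norm at most $\gamma$ and does not depend on $Z_t$. Apply Fact A.3 in $Z_t$ with the other variables fixed, and then apply Cauchy–Schwarz:
$$|\mathbb E\langle\nabla_tG,H_tA_t\rangle|\le\gamma\|G\|\big(\|A_t\|^2+\|\nabla_tA_t\|^2\big)^{1/2}\le\gamma\sqrt{18N}\,\|G\|\,\|S\| .$$
The last step uses (11) and the fact that $A_t$ is a sum of at most $N$ blocks of $B$. Summing over $t$ proves (8). ∎

## C Technical details of Section 4

Theorem 4.1 is the case $N=1$ of Theorem 5.1, which is proved in Appendix D. Here we prove Theorem 4.2.

Put $F(\theta)=\theta-g_0(\theta)$, $X=F(\theta_0)$, $Y=X+Z_1$ and $v=(g_0-g_1)(\theta_0)$. For bounded measurable $h$, let $u(x)=\mathbb Eh(x+Z_1)$ and
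$$a_0=\operatorname{Var}u(X),\qquad a_1=\|\nabla u(X)\|^2,\qquad a_2=\|\nabla^2u(X)\|^2 .$$
Bessel's inequality for Hermite degrees one and two in $Z_1$ gives
$$\operatorname{Var}h(Y)\ge a_0+a_1+a_2/2. \tag{12}$$
Almost everywhere, $\langle DF\,x,x\rangle\ge(1-\gamma)|x|^2$ and $\|DF\|_{\rm op}\le1+\gamma$. Apply Fact A.3 in $Z_0$ with $G=u(X)$ and $A=\nabla u(X)$. This yields
$$p^2a_1^2\le a_0(a_1+q^2a_2). \tag{13}$$

**Parts (a) and (b).** If $a_1>0$, then (12) and (13) imply
$$\frac{\operatorname{Var}h(Y)}{a_1}\ge1+\min_{x\ge0}\Big\{\frac{p^2}{1+q^2x}+\frac x2\Big\}=\bar\kappa^{-2}.$$
Also, $\mathbb E[h(Y)M]=\mathbb E\langle v,\nabla u(X)\rangle\le\mu\sqrt{a_1}$. Hence $\|\mathbb E[M\mid Y]\|\le\bar\kappa\mu$.

Lemma 3.1 and (3) now give the upper bound in (a). For the lower bound, take $g_0(\theta)=\gamma\theta$ and $g_1=g_0+\mu e_1$. The two outputs are Gaussian, with covariance $(1+p^2)I_d$ and means at distance $\mu$.

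For (b), use (3), the triangle inequality, and the one-step identity $\|e^{M-V/2}-1-M\|^2=\mathbb E[e^V-1-V]$.

**Part (c).** Let $h$ be a test with $\mathbb Eh(Y)=\alpha\in(0,1)$. Put $z=\Phi^{-1}(1-\alpha)$, and let $\varphi$ be the standard normal density. With an independent $Z'\sim\mathcal N(0,1)$, define
$$\zeta=\frac{\langle v,Z_1\rangle+\sqrt{\mu^2-|v|^2}\,Z'}\mu,\qquad L=e^{\mu\zeta-\mu^2/2},\qquad h^*=\mathbf 1\{\zeta>z\}.$$
Then $\zeta$ is standard normal and independent of $\theta_0$. The power of $h$ is $\mathbb E[h(Y)L]$, while $\mathbb E[h^*L]=1-G_\mu(\alpha)$.

Let $\rho=\mathbb E|h(Y)-h^*|$. Since $\mathbb E[h^*\mid\theta_0]=\alpha$, we have $a_0\le\rho$. Moreover,
$$\sqrt{a_1}\ge\mathbb E[h(Y)\zeta]\ge\varphi(z)-\sqrt\rho .$$
By (12), $a_1,a_2\le1$. Thus (13) gives $\varphi(z)\le2\big((1+q^2)\rho/p^2\big)^{1/4}$, that is,
$$\rho\ge\rho_0:=\frac{p^2\varphi(z)^4}{16(1+q^2)} .$$
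Put $l=e^{\mu z-\mu^2/2}$. Since $\mathbb P(|\zeta-z|\le\rho_0/2)\le\rho_0/2$,
$$\mathbb E[(h^*-h(Y))L]=\mathbb E\big[|h^*-h(Y)|\,|L-l|\big]\ge\frac{\rho_0l}2\big(1-e^{-\mu\rho_0/2}\big).$$
Take the right-hand side as $\Delta(\alpha)$. ∎

## D Technical details of Sections 5 and 6

### D.1 A limit theorem for separable gradients

**Lemma D.1.** *Let $W_0$ be a real random variable with all moments, and let $W_t=W_0+\zeta_1+\dots+\zeta_t$ with independent standard normal $\zeta_j$. Let $\psi_1,\dots,\psi_N$ be bounded and Lipschitz, with $\mathbb E\psi_t(W_{t-1})^2<1$. Let $h\in C^2$ have a polynomially bounded second derivative, and suppose that $h(W_N)$ has mean zero and variance one. Run $d$ independent copies of*
$$x_0=W_0,\qquad x_t=x_{t-1}+\mu d^{-1/2}\psi_t(x_{t-1})+\zeta_t .$$
*As $d\to\infty$, the statistic $d^{-1/2}\sum_ih(x_{N,i})$ converges in law to $\mathcal N(\mu\Gamma,1)$, where*
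$$\Gamma=\sum_{t=1}^N\mathbb E[\psi_t(W_{t-1})h'(W_N)].$$
*Without the drift, its limit is $\mathcal N(0,1)$. With probability tending to one, all $N$ drift vectors have norm less than $\mu$. Finally, $d^{-1}\sum_ix_{t,i}^2\to\mathbb EW_t^2$ in probability.*

*Proof.* Couple the two processes with the same noise. Uniformly over outcomes,
$$x_t=W_t+\mu d^{-1/2}\sum_{j\le t}\psi_j(W_{j-1})+O(1/d).$$
By Taylor's formula, the statistic equals
$$d^{-1/2}\sum_ih(W_{N,i})+\frac\mu d\sum_i\sum_t\psi_t(W_{t-1,i})h'(W_{N,i})+O_{\mathbb P}(d^{-1/2}).$$
The central limit theorem and the law of large numbers give its limit. The last two claims follow from $x_t=W_t+O(d^{-1/2})$ and the law of large numbers. ∎

### D.2 Proof of Theorem 5.1

**Upper bound.** The score $M$ in (3) is affine in $Z_N$, and $\|M\|\le\sqrt N\mu$. Lemmas 3.2 and 3.3 give
$$\|\mathbb E[M\mid\theta_N]\|\le(\kappa_N(\tau)+5N^2\gamma)\mu .$$
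Apply Lemma 3.1 with $a=\lambda$, $J=0$ and $\nu=\sqrt N\mu$.

**Lower bound.** Choose a finitely supported $\mathbf w$ that nearly attains (4). In Lemma D.1, take $W_0\sim\mathcal N(0,\tau^2)$ and
$$h(x)=\sum_k\sqrt{w_k/k!}\ \mathrm{He}_k(x/\sqrt s),$$
where $\mathrm{He}_k$ are the monic Hermite polynomials. Choose $\psi_t\in C_c^\infty$, of $L^2$ norm less than one, close to the normalization of $\mathbb E[h'(W_N)\mid W_{t-1}]$. By (7), $\Gamma$ can be made arbitrarily close to $\kappa_N(\tau)$.

A single loss can implement all the $\psi_t$, because the norm of the iterate identifies the step. Let $\Psi_t$ be a bounded antiderivative of $\psi_t$. Choose $\chi_t\in C_c^\infty$ with disjoint supports and with $\chi_t=1$ near $s_{t-1}$. Set
$$\ell(\theta)=-\frac\mu{\sqrt d}\sum_{t=1}^N\chi_t\Big(\frac{|\theta|^2}d\Big)\sum_{i=1}^d\Psi_t(\theta^{(i)}),\qquad g_0=0,\qquad g_1=\operatorname{clip}_\mu\nabla\ell .$$
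The cutoff factor has gradient $O(d^{-1/2})$ and Hessian of operator norm $O(d^{-1})$. The inner sum has size $O(d)$, gradient $O(\sqrt d)$ and Hessian $O(1)$. Hence $\|\nabla^2\ell\|_{\rm op}=O(d^{-1/2})$ uniformly in $\theta$, and the pair is admissible for large $d$.

By the last two claims of Lemma D.1, the iterates on $\mathcal D_1$ coincide with the process in that lemma with probability tending to one. Fact A.4 gives $\epsilon_\lambda(\tau)\ge\lambda\mu^2\Gamma^2/2$. ∎

### D.3 Proof of Theorem 6.1

Let $\xi$ attain (1), and fix $\rho\in(0,1)$. For $\omega\in[0,2\pi/\xi)^d$, set
$$\ell_\omega(\theta)=-\frac{\rho\mu}\xi\sqrt{\frac2d}\sum_{i=1}^d\sin\big(\xi(\theta^{(i)}+\omega_i)\big),\qquad g_0=0,\qquad g_1=\operatorname{clip}_\mu\nabla\ell_\omega .$$
The Hessian has norm at most $\mu\xi\sqrt{2/d}$, so all these pairs are admissible for large $d$.

Draw $\omega$ uniformly and independently of $\theta_0$. Whatever the law of $\theta_0$, the coordinates of $\theta_0+\omega$ modulo $2\pi/\xi$ are independent and uniform. Apply Lemma D.1 to these phases, with
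$$\psi_t(x)=\rho\sqrt2\cos(\xi x),\qquad h(x)=\sqrt2\sin(\xi x).$$
Clipping is inactive with probability tending to one, and
$$\Gamma=\rho\,\xi\sum_{t=1}^Ne^{-\xi^2(N-t+1)/2}=\rho\kappa_N^* .$$
Thus, after averaging over $\omega$, the statistic $d^{-1/2}\sum_ih(\theta_N^{(i)}+\omega_i)$ tends to $\mathcal N(0,1)$ on $\mathcal D_0$ and to $\mathcal N(\rho\kappa_N^*\mu,1)$ on $\mathcal D_1$.

For each $\omega$, a threshold test on this statistic has errors satisfying $\beta_\omega\ge f(\alpha_\omega)$. Since $f$ is convex, the averaged errors satisfy the same inequality. Letting $d\to\infty$ gives $G_{\rho\kappa_N^*\mu}\ge f$. Fact A.4 similarly gives $\epsilon_\lambda(\pi)\ge\lambda(\rho\kappa_N^*\mu)^2/2$. Let $\rho\to1$. ∎

### D.4 Proof of Proposition 5.2

**Part (a).** Taking $w_1=1$ gives $\kappa_N(\tau)\ge N/\sqrt s$. If we move a small weight to $k=2$, the derivative of the objective in (4) is a positive multiple of
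$$\sum_{t=0}^{N-1}\Big(\frac{2s_t}s-1\Big)=\frac{N(\tau^2-1)}s .$$
The inequality is therefore strict for $\tau>1$.

Now let $\tau\le1$, and put
$$\varrho=\max_{0\le t<N}\frac{s_t/s}{(t+1)/(N+1)}.$$
The ratio $(\tau^2+t)/(1+t)$ is nondecreasing in $t$, and strictly increasing if $\tau<1$. Hence $\varrho\le1$, with $\varrho<1$ if $\tau<1$.

Induction on $N$ gives $k\sum_{j=1}^Nj^{k-1}\le N(N+1)^{k-1}$. The induction step is Bernoulli's inequality $N+k-1\le N(1+1/N)^{k-1}$. Therefore
$$\sum_{t=0}^{N-1}b_{t,k}\le\varrho^{k-1}N/s. \tag{14}$$
Cauchy–Schwarz in (4) now gives $\kappa_N(\tau)^2\le N^2/s$.

**Part (b).** For the lower bound, combine Theorem 6.1 with the upper bound of Theorem 5.1 and let $\mu,\gamma\to0$.

For the upper bound, let $x_0=\xi^2$ for a maximizer $\xi$ of (1), and define
$$\psi(x)=x\sum_{j=1}^Ne^{j(x_0/2-x)} .$$
The first-order condition in (1) says that $\psi'(x_0)=0$. We claim that $x_0$ maximizes $\psi$ on $(0,\infty)$.

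The function $(1-e^{x_0/2-x})(\psi(x)-\psi(x_0))$ is a combination of $1$, $e^{-x}$ and $e^{-(N+1)x}$ with polynomial coefficients of degrees $0$, $1$ and $1$. By Fact A.5 it has at most four zeros, so $\psi-\psi(x_0)$ has at most three. The latter function is negative at $0$ and near $+\infty$, so its number of positive zeros, counted with multiplicity, is even. The double zero at $x_0$ is thus its only positive zero. This proves the claim.

With $x_k=k/s$, we have
$$b_{N-j,k}=\frac k{s_{N-j}}\Big(1-\frac js\Big)^k\le\frac s{\tau^2}\,x_ke^{-jx_k}.$$
Weighted Cauchy–Schwarz gives, for every $\mathbf w$,
$$\Big[\sum_{j=1}^N\Big(\sum_kw_kx_ke^{-jx_k}\Big)^{1/2}\Big]^2\le\Big(\sum_{j=1}^Ne^{-jx_0/2}\Big)\sum_kw_k\psi(x_k)\le(\kappa_N^*)^2 .$$
Since $s/\tau^2=1+N/\tau^2$, the bound follows.

**Part (c).** Substituting $u=N\xi^2/2$ gives
$$\frac{\kappa_N^*}{\sqrt N}=\max_{u>0}\frac{\sqrt{2u}\,(1-e^{-u})}{N(e^{u/N}-1)} .$$
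The denominator decreases to $u$ as $N$ increases. For $N=1$, the maximum in (1) is attained at $\xi=1$. ∎

### D.5 Proof of Theorem 5.3

We remove the mean drift exactly and apply Lemma 3.1 to what remains. Fix $a\in\{\lambda,1-\lambda\}$. The two divergences are the two values of $\frac1{\lambda-1}\log\int p_1^ap_0^{1-a}$, where $p_i$ is the density of $P_i$.

**Removing a shift.** Let $m_1,\dots,m_N$ be vectors of norm at most $\mu$, to be chosen later, and put $m=\sum_tm_t$. On $\mathcal D_1$, the path $x_t=\theta_t-\sum_{j\le t}m_j$ has drift
$$v_t=-g_1\Big(x_{t-1}+\sum_{j<t}m_j\Big)-m_t .$$
Put $V=\sum_t|v_t|^2$. Under the driftless law of the path, define
$$L=\exp\Big(\sum_t\langle v_t,x_t-x_{t-1}\rangle-V/2\Big),\qquad r(x_N)=\mathbb E[L\mid x_N].$$
Then $p_1(y+m)=r(y)p_0(y)$, and $p_0$ is the density of $\mathcal N(0,sI_d)$.

Let $b=(a-1)m/s$, and let $\widetilde{\mathbb P}$ have density $e^{\langle b,x_N\rangle-s|b|^2/2}$ with respect to the driftless law. Completing the square gives
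$$\int p_1^ap_0^{1-a}=e^{\lambda(\lambda-1)|m|^2/(2s)}\ \widetilde{\mathbb E}\,r^a. \tag{15}$$
This change of measure preserves conditional expectations given $x_N$. Under $\widetilde{\mathbb P}$, the vectors $Z_0=(x_0-\tau^2b)/\tau$ and $Z_t=x_t-x_{t-1}-b$ are independent standard Gaussians. In terms of these vectors,
$$x_N=W+sb,\qquad L=e^{M-V/2+J},\qquad J=\Big\langle b,\sum_tv_t\Big\rangle .$$
With $\nu=2\sqrt N\mu$, we have $V\le\nu^2$ and $|J|\le|b|\sqrt{NV}\le|a-1|\nu\sqrt V$.

**Choosing the shift.** The map
$$(m_t)_t\mapsto\Big(-\widetilde{\mathbb E}\,g_1\big(x_{t-1}+\textstyle\sum_{j<t}m_j\big)\Big)_t$$
is continuous and sends the product of the $N$ closed balls of radius $\mu$ into itself. Choose a fixed point by Brouwer's theorem. Then $\widetilde{\mathbb E}v_t=0$, $\widetilde{\mathbb E}J=0$, and $|m_t|^2+\widetilde{\mathbb E}|v_t|^2\le\mu^2$. Consequently,
$$|m|^2\le N^2\mu^2-N\,\widetilde{\mathbb E}V .$$

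**Conclusion.** Lemma 3.2 and (14) give $\|\widetilde{\mathbb E}[M\mid W]\|^2\le\varrho(N/s)\widetilde{\mathbb E}V$, with the norm taken under $\widetilde{\mathbb P}$. If $\lambda\nu\le1$, Lemma 3.1 and (15) yield
$$\frac1{\lambda-1}\log\int p_1^ap_0^{1-a}\le\frac\lambda2\Big\{\frac{N^2\mu^2}s-\Big(\frac{(1-\varrho)N}s-C\lambda\nu\Big)\widetilde{\mathbb E}V\Big\}.$$
Since $\varrho<1$, the expression in the inner parentheses is nonnegative when $\lambda\mu\le u_0(N,\tau)$ for a suitable $u_0>0$.

Equality for a constant gradient is the Gaussian shift formula. Failure for $\tau>1$ follows from Theorem 5.1 and Proposition 5.2(a). ∎

### D.6 Proof of Proposition 6.3

Here $s=1+\tau^2$. Write $\bar\Phi=1-\Phi$. For large $b$, put
$$a=\frac{\tau^2(b-\mu)}s-\frac\mu\gamma,\qquad d=\Big\lfloor\frac1{\bar\Phi(a/\tau)}\Big\rfloor .$$
Take $g_0=0$ and $g_1(\theta)=-\operatorname{clip}_\mu\big(\gamma(\theta-a\mathbf 1)_+\big)$. This pair is admissible. Let $E$ be the event that some output coordinate exceeds $b$. A union bound gives
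$$P_0(E)\le d\,\bar\Phi(b/\sqrt s)=:e^{-x^2/2}.$$

Suppose that one initial coordinate exceeds $a+\mu/\gamma$ and all the others are at most $a$. On $\mathcal D_1$, that coordinate is pushed up by exactly $\mu$. The other coordinates are all at most $a$ with probability at least $(1-1/d)^{d-1}\ge1/e$.

Given $\theta_0^{(i)}+Z_1^{(i)}=w>b-\mu$, the variable $\theta_0^{(i)}$ is Gaussian with mean $\tau^2w/s>a+\mu/\gamma$. It therefore exceeds $a+\mu/\gamma$ with conditional probability at least $1/2$. Summing over the $d$ disjoint cases gives
$$P_1(E)\ge\frac d{2e}\,\bar\Phi\big((b-\mu)/\sqrt s\big)=:e^{-y^2/2}.$$

As $b\to\infty$, we have $2\log d=\tau^2b^2/s^2+O(b)$. The Gaussian tail estimate gives, for the positive roots $x$ and $y$,
$$x=b/s+O(1),\qquad y=b/s+O(1),\qquad x^2-y^2=2\mu b/s+O(\log b).$$
Hence $x-y\to\mu$.

Hölder's inequality gives $P_1(E)\le\big(e^{R_\lambda(P_1\|P_0)}P_0(E)\big)^{1-1/\lambda}$. Under the assumed Rényi bound, choosing $\lambda=x/\mu'$ yields $y\ge x-\mu'$. Thus $\mu'\ge\mu$. Finally, $\mu'$-GDP implies the assumed Rényi bound [7], and $\mu$-GDP always holds. ∎
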